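# Adaptive Control of Revolute Manipulators With Uncertain Kinematics and Dynamics Without a Rank Assumption on the Estimated Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for adaptive Jacobian tracking control usually assume that the estimated Jacobian keeps full rank. We remove this assumption for revolute manipulators, redundant or not, with linearly parameterized models and exact measurements of the joint position, joint velocity and task-space position. Two switching controllers are given. Both separate the kinematic and dynamic loops, and neither needs parameter bounds, an excitation condition or the task-space velocity. The first uses no probing motion and achieves tracking if a tube of chosen radius around the ideal response is free of true singularities. The second adds finitely many search motions and achieves tracking from every initial state, if the desired trajectory stays in a compact set of reachable regular values. With a memory term, the tracking error of each solution decays exponentially at an assigned rate, with a constant that depends on the solution.

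## I. Introduction

Adaptive control of manipulators was first developed for uncertain dynamics [1], [2] and was later extended to uncertain kinematics [3]. Wang [4] showed that the two uncertainties can be treated separately: his kinematic loop only requires the joint velocity tracking error to be square-integrable and bounded. His Theorem 1 gives asymptotic task-space tracking for revolute arms, provided that the estimated Jacobian remains nonsingular. His Theorem 3 gives an exponential rate in the sense of certainty equivalence, that is, when the parameter errors are zero.

Later work dispenses with the task-space velocity [5] and allows redundant arms and closed joint servos [6], but retains the rank hypothesis (see [6, Theorem 3]). The hypothesis is still present in the recent paper [7], which also shows how adaptation can drive the estimate toward singularity. It concerns a closed-loop signal and cannot be checked beforehand. The usual remedy is projection, which requires a known convex set of parameters that contains the true one and gives only nonsingular Jacobians along the motion. One must also assume that the transient does not take the arm to a true singularity.

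For linear time-invariant plants, singular estimates can be avoided without probing by modifying a least-squares estimate with hysteresis [8], [9]. This is the closest earlier idea to ours. Those proofs use the fact that the modification eventually stops switching. A Jacobian varies with the configuration, so switching cannot be expected to stop, and a torque-driven arm cannot follow a jump in its velocity command. Switching designs for multi-input nonlinear plants [10] give convergence to a residual set. Exponential convergence without excitation is obtained in [11] for first-order plants with a known input matrix.

In this paper, we obtain the following improvements of [4] for revolute arms.

1. The full rank of the estimated Jacobian, and of the true Jacobian along the motion, become conclusions (Theorem 1). The remaining assumption involves only the arm, its initial configuration, the task and a design tolerance. For a nonredundant arm, it holds for some tolerance exactly when the motion with known kinematics stays uniformly nonsingular.
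2. With finitely many search motions, tracking is achieved from every initial state, including singular ones, if the desired trajectory stays in a compact set of reachable regular values (Theorem 2).
3. In both cases, a memory term gives the adaptive system itself the exponential rate that [4] obtains under certainty equivalence (Theorem 3). The multiplicative constant depends on the solution.

Two observations make this possible. An interpolation identity shows that a fixed finite family of estimates always contains one whose manipulability is at least a fixed fraction of the true manipulability. Moreover, the cost of smoothing each switch can be charged to the dissipation of the estimator since the preceding switch, and this keeps the acceleration bounded even if switching never ends.

## II. Kinematics and Dynamics

The joint position $q\in\mathbb R^n$, the task-space position $x\in\mathbb R^m$, with $m\le n$, and the torque $\tau$ satisfy

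$$x=f(q),\qquad \dot x=J(q)\dot q,\tag{1}$$

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau .\tag{2}$$

The joints are revolute, so all model functions are smooth and $2\pi$-periodic in each joint angle. There are no joint or torque limits. The signals $q,\dot q,x$ are measured. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the $\mathcal L_2$ norm of a signal. We use the standard properties [1], [3].

*Property 1:* There is a known family $J(q,\theta)$, linear in $\theta\in\mathbb R^p$, such that $J(q)=J(q,a_k)$ for an unknown constant $a_k$. Thus, for some constant $c_Y$,

$$J(q,\theta)\xi=Y_k(q,\xi)\theta,\qquad \|Y_k(q,\xi)\|\le c_Y|\xi| .\tag{3}$$

*Property 2:* $M(q)$ is uniformly positive definite.

*Property 3:* There are known families $M_\theta=M_\theta^T$, $C_\theta$, $g_\theta$, linear in $\theta$, that equal $M,C,g$ at an unknown constant $\theta=a_d$. The matrix $C_\theta$ is built from the Christoffel symbols of $M_\theta$. Thus, for every $\theta$,

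$$M_\theta\dot\zeta+C_\theta\zeta+g_\theta=Y_d(q,\dot q,\zeta,\dot\zeta)\theta,\qquad \dot M_\theta=C_\theta+C_\theta^T .\tag{4}$$

The manipulability of $G\in\mathbb R^{m\times n}$ is $\mu(G)=\sqrt{\det GG^T}$. The set of critical values $\Sigma=\{f(q):\mu(J(q))=0\}$ is compact.

## III. Adaptive Control

Let the desired trajectory $x_d$ be $C^2$, with $x_d,\dot x_d,\ddot x_d$ bounded, and put $\Delta x=x-x_d$. We seek $\Delta x\to0$ and $\Delta\dot x\to0$. As in [4], the kinematic loop produces a joint reference velocity $\dot q_r$, which will be continuous and piecewise $C^1$. Write

$$s=\dot q-\dot q_r,\qquad Y=Y_k(q,\dot q),\qquad Y_r=Y_k(q,\dot q_r).\tag{5}$$

*Remark 1:* A better continuous adaptation law cannot remove the rank hypothesis from the first controller of [4]. Take $x=a\sin q$, $q(0)=0$ and $x_d=(a/2)\sin t$, a task far from singularities. That controller uses $\dot q_r=\dot x_r/(\hat a\cos q)$, where $\dot x_r=\dot x_d-\alpha\Delta x$. Hence

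$$\Delta\dot x+\alpha\Delta x=(a/\hat a-1)\dot x_r+(a\cos q)s .$$

If $\hat a$ is continuous, never zero and initially of the wrong sign, then $|a/\hat a-1|>1$. Convergence of $s,\Delta x,\Delta\dot x$ to zero would force $\dot x_d\to0$, which is false. We therefore allow the estimate to jump, while keeping $\dot q_r$ continuous.

### A. Adaptive Controller I

Choose constants $\alpha,\beta,\gamma,\gamma_d,\delta>0$ and $\kappa,\lambda_c\ge0$, and a symmetric positive definite matrix $K_0$.

We run $p+1$ kinematic estimates, stored as the columns of $A\in\mathbb R^{p\times(p+1)}$, together with an auxiliary matrix $B$ of the same size. Let $\mathbf 1\in\mathbb R^{p+1}$ be the vector of ones. The kinematic adaptation law is

$$\begin{aligned}
B&=Z+\gamma Y_r^Tx\mathbf 1^T,\\
\dot Z&=-\gamma\dot Y_r^Tx\mathbf 1^T-\gamma Y_r^TYB-R_k,\\
\dot A&=-\ell\,(A-B)-R_k,\qquad \ell=\beta+\gamma\|Y\|^2+\gamma\|Y_r\|^2 .
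\end{aligned}\tag{6}$$

The columns of $A(0)=B(0)$ are any affinely independent points, for example $0$ and the $p$ unit vectors. Their convex hull need not contain $a_k$. The change of variable in (6) is borrowed from immersion and invariance [12], and the last equation is a high-order tuner [13].

The control law and the dynamic adaptation law have the form of [1], [2]:

$$\tau=-(K_0+\lambda_c\hat M_+)s+Y_d(q,\dot q,\dot q_r,\ddot q_r)\hat a_d,\tag{7}$$

$$\dot{\hat a}_d=-\gamma_dY_d^T(q,\dot q,\dot q_r,\ddot q_r)s-R_d .\tag{8}$$

Here $\hat M=M_{\hat a_d}(q)$, and $\hat M_+$ is $\hat M$ with its negative eigenvalues replaced by zero. Put $\Delta A=A-a_k\mathbf 1^T$, $\Delta B=B-a_k\mathbf 1^T$ and $\Delta a_d=\hat a_d-a_d$.

The memory terms $R_k,R_d$ vanish for $\kappa=0$ and are needed only in Section IV. To define them, let $F[z](t)=\int_0^te^{r-t}z(r)\,dr$ and

$$\Psi_k=F[Y],\quad y_k=F[\dot x],\quad \Psi_d=F[Y_d(q,\dot q,\dot q,\ddot q)],\quad y_d=F[\tau].$$

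These signals require neither $\dot x$ nor $\ddot q$, since $F[\dot z]=z-e^{-t}z(0)-F[z]$ and $M_\theta\ddot q+C_\theta\dot q=\frac{d}{dt}(M_\theta\dot q)-C_\theta^T\dot q$. For each of the subscripts $k,d$ we have $y=\Psi a$, and we integrate

$$\dot P=-P\Psi^T\Psi P,\qquad \dot h=P\Psi^T(y-\Psi h),\qquad P(0)=I,\quad h(0)=0 .\tag{9}$$

Then $P^{-1}=I+\int_0^t\Psi^T\Psi\,dr$, and $P^{-1}(h-a)$ is constant. So $W=I-P$ satisfies $0\preceq W\preceq I$ and $Wa=h$ (cf. [14]). With $S(X)=X/\|X\|^{1/2}$ and $S(0)=0$, set

$$\begin{aligned}
R_k&=\kappa S(W_kB-h_k\mathbf 1^T)=\kappa S(W_k\Delta B),\\
R_d&=\kappa S(W_d\hat a_d-h_d)=\kappa S(W_d\Delta a_d).
\end{aligned}\tag{10}$$

Consider $V_1=\frac12s^TMs+\frac1{2\gamma_d}|\Delta a_d|^2$. From (2), (4), (7) and (8),

$$\dot V_1=-s^T(K_0+\lambda_c\hat M_+)s-\gamma_d^{-1}\Delta a_d^TR_d\le-s^TK_0s .\tag{11}$$

Thus, however $\dot q_r$ is designed, $s\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat a_d\in\mathcal L_\infty$ on the interval of existence, and $\|s\|_2^2\le V_1(0)/\lambda_{\min}(K_0)$.

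Let $c\in\mathbb R^{p+1}$ be the unique vector with $A(0)c=a_k$ and $\mathbf 1^Tc=1$. The identity in the next lemma is an affine form of the convex hull property of multiple models [15].

*Lemma 1:* Suppose that $s\in\mathcal L_2$ on $[0,T)$, and let $\Theta=\|\Delta A(0)\|^2\exp(\gamma c_Y^2\|s\|_2^2)$. Then, for all $t<T$, we have $A(t)c=a_k$ and

$$\|\Delta A(t)\|^2+\gamma\int_0^t\big(\|Y\Delta A\|^2+\|Y_r\Delta A\|^2\big)dr\le4\Theta,\qquad \|\Delta B(t)\|^2\le\Theta .\tag{12}$$

*Proof:* By (10), $R_k=\Omega(t)\Delta B$ with $\Omega(t)\succeq0$. By (6) and $\dot x=Ya_k$, both $X=\Delta B$ and $X=\Delta Bc$ satisfy $\dot X=-\gamma Y_r^TYX-\Omega X$. Since $Y-Y_r=Y_k(q,s)$,

$$-2\langle Y_rX,YX\rangle\le c_Y^2|s|^2\|X\|^2-\|YX\|^2-\|Y_rX\|^2 .\tag{13}$$

Gronwall's inequality gives $\Delta Bc\equiv0$ and

$$\|\Delta B\|^2+\gamma\int_0^t\big(\|Y\Delta B\|^2+\|Y_r\Delta B\|^2\big)dr\le\Theta .\tag{14}$$

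The difference $G=A-B$ satisfies

$$\dot G=-\ell G+\gamma Y_r^TY\Delta B,\qquad G(0)=0 .\tag{15}$$

Hence $Gc\equiv0$, so $Ac\equiv a_k$. The choice of $\ell$ and Young's inequality give

$$\tfrac{d}{dt}\|G\|^2\le-\gamma\|YG\|^2-\gamma\|Y_rG\|^2+\gamma\|Y\Delta B\|^2 .$$

So (14) also holds with $G$ in place of $\Delta B$. Now (12) follows from $\Delta A=\Delta B+G$. ∎

The candidate estimates are the vectors $A\nu$, where $\nu$ ranges over the finite set

$$\mathcal V=\{\nu\in\mathbb R^{p+1}:\ \mathbf 1^T\nu=1,\ \ m\nu_i\in\{0,1,\dots,m\}\text{ for all }i\}.$$

*Lemma 2:* Let $L_\nu(z)=\prod_i\binom{mz_i}{m\nu_i}$ and $\Lambda=\sum_{\nu\in\mathcal V}|L_\nu(c)|$. Under the hypothesis of Lemma 1, for every $t<T$ and every $q$,

$$\max_{\nu\in\mathcal V}\mu\big(J(q,A(t)\nu)\big)\ge\mu(J(q))/\Lambda .\tag{16}$$

*Proof:* The polynomial $L_\nu$ has degree $m$ and equals one at $\nu$. It vanishes at every other $\nu'\in\mathcal V$, because $\nu'_i<\nu_i$ for some $i$. There are $\binom{p+m}{m}$ such polynomials, so they form a Lagrange basis for the polynomials of degree at most $m$ on the hyperplane $\mathbf 1^Tz=1$.

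Let $H(z)$ be the vector of all $m\times m$ minors of $J(q,A(t)z)$. Its entries have degree at most $m$, so $H(c)=\sum_\nu L_\nu(c)H(\nu)$. The Cauchy–Binet formula gives $|H(z)|=\mu(J(q,A(t)z))$. Finally, $A(t)c=a_k$ by Lemma 1, and the triangle inequality gives (16). ∎

The active estimate is selected at times $t_0<t_1<\cdots$, where $t_0=0$ for the present controller. At $t_j$, take a maximizer $\nu_j$ in (16) for $q=q(t_j)$, and call the maximum $\mu_j$. From then on use

$$\hat J(t)=J(q(t),A(t)\nu_j),\qquad \hat\mu(t)=\mu(\hat J(t)),$$

until the first time $t_{j+1}$ at which $\hat\mu=\mu_j/2$. If there is no such time, $t_{j+1}=\infty$.

We call

$$x^*(t)=x_d(t)+e^{-\alpha(t-t_0)}\Delta x(t_0)\tag{17}$$

the ideal response. It is what the first controller of [4] produces with exact kinematic parameters and $s=0$. Let $b(z)=z/(1-|z|^2/\delta^2)$ for $|z|<\delta$, a barrier feedback as in [16]. Define an observer and a task-space velocity command by

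$$\dot x_o=\hat J\dot q+\beta b(x-x_o),\quad x_o(t_0)=x(t_0),\qquad v=\dot x^*-\beta b(x_o-x^*).\tag{18}$$

Let $u_0$ be the initial value of $\dot q_r$, which is arbitrary, and let $u_j=\dot q_r(t_j^-)$ for $j\ge1$. Put $w_j=\hat J(t_j)u_j-v(t_j)$ and $\hat J^+=\hat J^T(\hat J\hat J^T)^{-1}$. On $[t_j,t_{j+1})$, the joint reference velocity is

$$\dot q_r=\hat J^+(v+w)+(1-\vartheta)(I-\hat J^+\hat J)u_j,\tag{19}$$

$$\vartheta=\min\Big\{1,\ t-t_j+\frac4{\mu_j}\int_{t_j}^t|\dot{\hat\mu}|\,dr\Big\},\qquad w=\max\{0,\,1-\vartheta/\eta_j\}\,w_j .\tag{20}$$

Then $\dot q_r(t_j)=u_j$, so $\dot q_r$ is continuous. We take $\eta_j=1$ if $j=0$ or $w_j=0$, and otherwise

$$\eta_j=\min\Big\{1,\frac{E_j}{|w_j|^2}\Big\},\qquad E_j=\int_{t_{j-1}}^{t_j}e^{-2\beta(t_j-r)}D^2(r)\,dr .\tag{21}$$

Here $D=\|Y_rAQ\|$, with $Q=I-\mathbf 1\mathbf 1^T/(p+1)$, measures how much the estimates disagree about the effect of the current command.

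Since $\hat\mu$ halves between selections, $\vartheta$ reaches one before the next selection. Hence $u_j=\hat J^+(t_j^-)v(t_j)$ for $j\ge1$, and $w_j=Y_rAQ(\nu_j-\nu_{j-1})$ at $t_j$. Also $AQ=\Delta AQ$. Therefore

$$|w_j|\le\sqrt2\,D(t_j)\quad(j\ge1),\qquad D\le\|Y_r\Delta A\| .\tag{22}$$

In particular, $w_j\ne0$ implies $E_j>0$ by continuity of $D$, so $\eta_j>0$.

There is no algebraic loop. One computes $\dot q_r$, $B$, $\dot A$, $\dot{\hat J}$, $\ddot q_r$, and then $\dot Z$ and $\tau$, all without $\dot x$ or $\ddot q$. The closed-loop equations have a continuous right-hand side between the selection times and the corners of (20), so local solutions exist while $\mu_j>0$. All statements below apply to every maximal solution.

With $z_1=x-x_o$ and $z_2=x_o-x^*$, the kinematic loop becomes

$$\begin{cases}\dot z_1=-\beta b(z_1)-Y\Delta A\nu_j,\\ \dot z_2=-\beta b(z_2)+\beta b(z_1)+w+\hat Js .\end{cases}\tag{23}$$

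*Lemma 3:* Suppose that (6) runs on $[0,T)$ and (18)–(21) run on $[t_0,T)$, where $T\le\infty$. Suppose that $s\in\mathcal L_2\cap\mathcal L_\infty$ on $[0,T)$ and that $\mu_j\ge\underline\mu>0$ for all $j$. Then the following hold on $[t_0,T)$.

(i) $\sup|z_1|<\delta$, $\sup|z_2|<\delta$, and

$$\beta\|x-x^*\|_2\le6\sqrt{\Theta/\gamma}+|w_0|+c_Y\big(|a_k|+2\sqrt\Theta\big)\|s\|_2 .\tag{24}$$

(ii) The gaps $t_{j+1}-t_j$ have a positive lower bound, and $\hat J^+,\dot A,\dot q_r,\ddot q_r$ are bounded.

(iii) If $T=\infty$, then $\Delta x\to0$ and $\Delta\dot x-J(q)s\to0$.

*Proof:* (i) Since $\vartheta\ge\min\{1,t-t_j\}$, the integral of $|w|^2$ over the $j$th interval is at most $\eta_j|w_j|^2/3$. For $j\ge1$ this is at most $E_j/3$. Summing and using (22) and (12),

$$\|w\|_2^2\le\tfrac13\big(|w_0|^2+4\Theta/\gamma\big).$$

This bound does not depend on the number of selections.

Let $U(z)=-\frac{\delta^2}2\ln(1-|z|^2/\delta^2)$, whose gradient is $b$. Along $\dot z=-\beta b(z)+\xi$ with $z(t_0)=0$, we have $\dot U\le-\frac\beta2|b(z)|^2+\frac1{2\beta}|\xi|^2$. Thus $\xi\in\mathcal L_2$ implies $\sup|z|<\delta$ and

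$$\beta\|z\|_2\le\beta\|b(z)\|_2\le\|\xi\|_2 .$$

Apply this to the two equations of (23) in turn. Since $|\nu_j|\le1$, (12) gives $\|Y\Delta A\nu_j\|_2\le2\sqrt{\Theta/\gamma}$ and $|\hat Js|\le c_Y(|a_k|+2\sqrt\Theta)|s|$. Adding the bounds for $z_1$ and $z_2$ proves (i).

(ii) By (i), $v$ is bounded. The matrix $\hat J$ is bounded and $\hat\mu\ge\underline\mu/2$, so $\hat J^+$ is bounded. It follows successively that $u_j$, $w_j$, $\dot q_r$, $\dot q$ and $\dot A$ are bounded. Then $\dot z_1,\dot z_2,\dot v$ and the derivatives of $\hat J,\hat J^+,\hat\mu,\vartheta$ between selections are bounded, uniformly in $j$. Differentiating (19), we find that

$$\ddot q_r-\hat J^+\dot w\in\mathcal L_\infty .\tag{25}$$

Choose $c_1>0$ with $|\dot{\hat\mu}|\le c_1$, and put $t_c=\underline\mu/(4c_1)$. Then $t_j-t_{j-1}\ge2t_c$. On $[t_j-t_c,t_j)$ we have $\hat\mu\le3\mu_{j-1}/4$, so $\vartheta=1$ and $w=0$ there. By (25), $D$ is Lipschitz on each such interval, with a constant $c_2$ independent of $j$. Enlarge $c_2$ so that $\sup D\le c_2t_c$. Then

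$$E_j\ge e^{-2\beta t_c}\int_0^{D(t_j)/c_2}\big(D(t_j)-c_2r\big)^2dr=\frac{e^{-2\beta t_c}}{3c_2}D(t_j)^3 .\tag{26}$$

For $j\ge1$ and $w_j\ne0$, we have $|w_j|/\eta_j=\max\{|w_j|,|w_j|^3/E_j\}$. By (22) and (26), this is bounded uniformly in $j$. So $\dot w$ is bounded, and (25) bounds $\ddot q_r$.

(iii) The signals $z_1$, $z_2$ and $Y_r\Delta A$ are square-integrable with bounded derivatives, so they tend to zero. Hence $\Delta x\to0$. If there are infinitely many selections, (22) gives $w\to0$. Otherwise $w$ eventually vanishes. The remaining claim follows from

$$\Delta\dot x-J(q)s=(\dot x^*-\dot x_d)-\beta b(z_2)+w-Y_r\Delta A\nu_j .\qquad∎$$

The assumption that replaces the rank hypothesis does not involve any estimate.

*Assumption 1:* There is $\mu_*>0$ such that $\mu(J(\bar q(t)))\ge\mu_*$ along every continuous path $\bar q:[0,T]\to\mathbb R^n$, $T\ge0$, that starts at $q(0)$ and satisfies $|f(\bar q(t))-x^*(t)|<2\delta$ throughout. The value of $\mu_*$ need not be known.

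**Theorem 1:** *Under Properties 1–3 and Assumption 1, every maximal solution with Controller I is defined on $[0,\infty)$, and its selection times have a positive dwell time. The signals $\dot q,\ddot q,\tau$ and the controller states are bounded. For all $t\ge0$,*

$$\mu(J(q(t)))\ge\mu_*,\qquad \mu(\hat J(t))\ge\frac{\mu_*}{2\Lambda},\qquad|\Delta x(t)-e^{-\alpha t}\Delta x(0)|<2\delta .\tag{27}$$

*Moreover, (24) holds, and $\Delta x\to0$ and $\Delta\dot x\to0$ as $t\to\infty$.*

*Proof:* Assumption 1 and Lemma 2 give $\mu_0>0$, so a solution starts. Let $[0,T)$ be its maximal interval. There $|z_1|,|z_2|<\delta$, because this is the domain of $b$. Hence $|x-x^*|<2\delta$ and $\mu(J(q))\ge\mu_*$. By (11) and Lemma 2, $\mu_j\ge\mu_*/\Lambda$ for all $j$. This proves (27) on $[0,T)$ and shows that Lemma 3 applies.

Lemmas 1 and 3, together with (11), (7) and (2), bound $A,B,Z,x_o,\hat a_d,\dot q,\tau$ and $\ddot q$. The filters are stable with bounded inputs, and $0\preceq P\preceq I$ and $h=Wa$. If $T$ were finite, there would be finitely many selections and the state would stay in a compact subset of its domain. The solution could then be continued. So $T=\infty$.

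Finally, $s\in\mathcal L_2$ and $\dot s\in\mathcal L_\infty$ give $s\to0$. Lemma 3(iii) completes the proof. ∎

*Remark 2:* By compactness of the joint torus, Assumption 1 holds whenever $\inf_t\operatorname{dist}(x^*(t),\Sigma)>2\delta$. For $m=n$, it holds for some $\delta>0$ if and only if the motion with known kinematics,

$$\dot q^*=J^{-1}(q^*)\dot x^*,\qquad q^*(0)=q(0),$$

exists for all time with $\sigma_{\min}(J(q^*))\ge\sigma$ for some $\sigma>0$.

Necessity follows by taking $\bar q=q^*$. For sufficiency, let $L>0$ be a Lipschitz constant of $J$. If $|\bar q-q^*|=\sigma/(2L)$, Taylor's formula gives $|f(\bar q)-x^*|\ge3\sigma^2/(8L)$. So, for $2\delta\le3\sigma^2/(8L)$, every path in Assumption 1 stays within $\sigma/(2L)$ of $q^*$, and $\mu_*=(\sigma/2)^m$ works. Thus, with $\delta$ small, Theorem 1 covers every task that the first controller of [4] performs uniformly away from singularities with exact parameters and an ideal servo.

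*Remark 3:* The separation property of [4] is retained, since Lemmas 1–3 do not use the torque law. One may replace (7) and (8) by any well-posed joint servo that keeps $s\in\mathcal L_2\cap\mathcal L_\infty$ on the interval of existence and has no finite escape of its own. Then (24), (27) and $\Delta x\to0$ remain valid, and $\Delta\dot x\to0$ if $s\to0$. The bound (24) involves neither $\mu_*$ nor $\Lambda$.

*Remark 4:* The controller evaluates $\binom{p+m}m$ determinants at each selection. This number can be reduced to $N=(p+1)mn$ by the dimension argument of [17], at the price of a nonexplicit $\Lambda$.

Consider the polynomial maps $H$ that send $z$ to the maximal minors of $\sum_iz_iG_i$, with $G_i\in\mathbb R^{m\times n}$. Their real Zariski closure $\mathcal H$ is a cone of dimension at most $N$. For a generic point $\nu$ of the unit simplex, the condition $H(\nu)=0$ lowers the dimension of every positive-dimensional irreducible component. After $N$ such choices $\nu^1,\dots,\nu^N$, only $H=0$ remains. Compactness of the unit sphere of $\mathcal H$ gives $|H(c)|\le\Lambda'\max_i|H(\nu^i)|$ on $\mathcal H$ for some $\Lambda'$. This is Lemma 2 for the new candidates. The other arguments only use that the candidates lie in the simplex.

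### B. Adaptive Controller II

The second controller places no condition on the initial state and needs no knowledge of a suitable tolerance $\delta$.

*Assumption 2:* The closure $\mathcal X$ of $\{x_d(t):t\ge0\}$ is contained in $f(\mathbb R^n)\setminus\Sigma$.

Choose positive sequences $\delta_i\to0$ and $\varepsilon_i\to0$, and a vector $\omega\in\mathbb R^n$ with rationally independent entries. The laws (6)–(10) run without interruption, and $\dot q_r$ is kept continuous. Stage $i=1,2,\dots$ has two phases.

1. *Search.* Apply $\ddot q_r=\omega$ until $|\Delta x|\le\delta_i$. Skip this phase if the inequality already holds.
2. *Tracking.* Start the selection rule and (17)–(21), with $t_0$ the current time, $u_0$ the current $\dot q_r$, and $\delta=\delta_i$. Pass to stage $i+1$ at the first selection time, possibly $t_0$, at which $\mu_j<\varepsilon_i$.

The search along a dense curve is in the spirit of universal adaptive control [18].

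**Theorem 2:** *Under Properties 1–3 and Assumption 2, and for every initial state, every maximal solution with Controller II is defined on $[0,\infty)$ and passes through finitely many stages. It ends in a tracking phase with a positive dwell time, in which $\mu(\hat J)$ is bounded away from zero. The signals $\dot q,\ddot q,\tau$ and the controller states are bounded, and $\Delta x\to0$ and $\Delta\dot x\to0$.*

*Proof:* Inequality (11) and Lemmas 1 and 2 hold across all phases. There is no finite escape during a search, since $\dot q_r$ and $\ddot q_r$ are bounded on bounded intervals. In a tracking phase, Lemma 3 applies with $\underline\mu=\varepsilon_i$ and excludes both finite escape and accumulation of selections.

Suppose that a search starts at $T_s$ and never ends. Then $|\dot q(t)-(t-T_s)\omega|\le c_3$ for some $c_3$ and all $t\ge T_s$. Fix $\epsilon>0$. By Kronecker's theorem, some segment $\{l\omega:0\le l\le l_0\}$ is $\epsilon$-dense in the joint torus, and so are its translates. Choose $t$ with $(t-T_s)\epsilon\ge l_0$, and $\bar q$ with $f(\bar q)=x_d(t)$. For $0\le r\le\epsilon$, the point $q(t+r)$ lies within $c_3\epsilon$ of

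$$q(t)+\big[(t-T_s)r+r^2/2\big]\omega .$$

Hence, for some such $r$, it lies within $(1+c_3)\epsilon$ of $\bar q$ on the torus. Then

$$|\Delta x(t+r)|\le\big[(1+c_3)\sup\|J\|+\sup|\dot x_d|\big]\epsilon .$$

This is below $\delta_i$ for small $\epsilon$, a contradiction. So every search ends.

By Assumption 2 and compactness, there are $\rho,\mu_*>0$ such that $\mu(J(q))\ge\mu_*$ whenever $\operatorname{dist}(f(q),\mathcal X)\le\rho$. In the $i$th tracking phase, $|\Delta x|<3\delta_i$. If $3\delta_i\le\rho$ and $\varepsilon_i\le\mu_*/\Lambda$, Lemma 2 shows that this phase is never abandoned. So there is a last stage, and its tracking phase lasts forever. Boundedness and convergence follow from Lemma 3 as in the proof of Theorem 1. ∎

*Remark 5:* The search phase is an exploratory motion. It may use the whole joint torus, and its speed, although finite, is not bounded uniformly over the initial states and parameters. Controller I contains no such motion.

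## IV. Performance of the System

We now take $\kappa>0$ and show that the rate $\min\{\alpha,\lambda_c\}$ holds for the adaptive system itself. The estimates need not converge to the true parameters, and $\hat M$ need not be positive definite.

As in [11], we split each parameter space into an excited and an unexcited part. For either subscript $k,d$, the subspaces $\ker W(t)=\ker\int_0^t\Psi^T\Psi\,dr$ decrease with $t$. They therefore equal a fixed subspace $\mathcal N$ after some time $T_0$. Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$.

Since $W$ is nondecreasing, $c_0\Pi\preceq W\preceq\Pi$ for $t\ge T_0$ and some $c_0>0$. Hence

$$\langle X,S(WX)\rangle=\langle\Pi X,S(WX)\rangle\ge c_0\|\Pi X\|^{3/2},\qquad t\ge T_0 .\tag{28}$$

For $\theta\in\mathcal N$ we have $\Psi\theta\equiv0$, and so $(\dot\Psi+\Psi)\theta=0$. That is, almost everywhere,

$$Y\theta=0\quad(\theta\in\mathcal N_k),\qquad Y_d(q,\dot q,\dot q,\ddot q)\theta=0\quad(\theta\in\mathcal N_d).\tag{29}$$

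These facts hold along every solution and are not excitation assumptions.

**Theorem 3:** *Let $\kappa>0$ and $0<\lambda_c<\beta$. In the setting of Theorem 1 or Theorem 2, every solution satisfies*

$$\Delta x(t)=e^{-\alpha(t-t_0)}\Delta x(t_0)+O(e^{-\lambda_ct}),\qquad \Delta\dot x(t)=O\big(e^{-\min\{\alpha,\,2\lambda_c/3\}t}\big).$$

*Here $t_0=0$ for Controller I, and $t_0$ is the start of the last tracking phase for Controller II. The implied constants depend on the solution.*

*Proof:* Let $\mathcal E$ be the class of signals $z$ with $e^{\lambda_ct}z\in\mathcal L_2$ on $[t_0,\infty)$. We show that all inputs of (23) belong to $\mathcal E$.

*The kinematic estimates.* Put $X=\Pi_k\Delta B$. By (29), $Y\Delta B=YX$. From (13) and (28), for large $t$,

$$\tfrac d{dt}\|X\|^2\le\gamma c_Y^2|s|^2\|X\|^2-2\kappa c_0\|X\|^{3/2}.$$

Since $s\in\mathcal L_2$, the function $\varphi=\|X\|^2\exp(-\gamma c_Y^2\int_0^t|s|^2dr)$ satisfies $\dot\varphi\le-c_4\varphi^{3/4}$ for some $c_4>0$. So $X$ vanishes after a finite time. From then on $Y\Delta B=0$, and (15) gives $\dot G=-\ell G$. Thus $Y\Delta A=YG=O(e^{-\beta t})$, which belongs to $\mathcal E$.

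*The dynamic loop.* Put $e=\Pi_d\Delta a_d$. By (11), (28) and $\hat M_+\succeq0$, the function $|e|^{3/2}$ is integrable. As $\dot e$ is bounded, $e\to0$.

For $\theta\in\mathcal N_d$, (29) gives $Y_d(q,\dot q,\dot q_r,\ddot q_r)\theta=-M_\theta\dot s-C_\theta s$. Also $\theta^TR_d=0$. By (8) and (4),

$$\tfrac d{dt}\big(\theta^T\Delta a_d\big)=\tfrac{\gamma_d}2\,\tfrac d{dt}\big(s^TM_\theta s\big).$$

Since $s\to0$, the error $\Delta a_d$ converges to some $\theta_\infty\in\mathcal N_d$. The vector $e'=(I-\Pi_d)\Delta a_d-\theta_\infty$ satisfies $\theta^Te'=\frac{\gamma_d}2s^TM_\theta s$ for every $\theta\in\mathcal N_d$. In particular, $|e'|=O(|s|^2)$.

Let $V=V_1-|\theta_\infty|^2/(2\gamma_d)$. It is nonincreasing and tends to zero, so it is nonnegative. Expanding $|\Delta a_d|^2$ gives

$$V=\tfrac12s^T(M+M_{\theta_\infty})s+\frac{|e|^2+|e'|^2}{2\gamma_d}=\tfrac12s^T\hat Ms+\frac{|e|^2}{2\gamma_d}+o(1)|s|^2 .$$

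Using (11), (28) and $\hat M_+\succeq\hat M$, we obtain for large $t$

$$\dot V+2\lambda_cV\le-s^TK_0s+o(1)|s|^2-\frac{\kappa c_0}{\gamma_d}|e|^{3/2}+\frac{\lambda_c}{\gamma_d}|e|^2\le-\tfrac12s^TK_0s .$$

Multiplying by $e^{2\lambda_ct}$, integrating and using $V\ge0$ shows that $s\in\mathcal E$.

*The transitions.* By (22), $D\le\|Y\Delta A\|+c_Y|s|\,\|\Delta A\|$, so $D\in\mathcal E$. On the $j$th interval, $w$ vanishes after $t_j+1$. Since $\beta>\lambda_c$, (21) gives, for $j\ge1$,

$$\int_{t_j}^{t_{j+1}}e^{2\lambda_ct}|w|^2dt\le\tfrac13e^{2\lambda_c(t_j+1)}E_j\le\tfrac13e^{2\lambda_c}\int_{t_{j-1}}^{t_j}e^{2\lambda_ct}D^2dt .$$

Hence $w\in\mathcal E$.

*The tracking errors.* Along $\dot z=-\beta b(z)+\xi$, the inequality $z^Tb(z)\ge|z|^2$ gives

$$\tfrac d{dt}\big(e^{2\lambda_ct}|z|^2\big)\le e^{2\lambda_ct}\Big[-(\beta-\lambda_c)|z|^2+\frac{|\xi|^2}{\beta-\lambda_c}\Big].$$

So $\xi\in\mathcal E$ implies $z\in\mathcal E$ and $z=O(e^{-\lambda_ct})$. By Lemma 3(i), $|b(z_i)|$ is at most a constant times $|z_i|$. Applying the inequality to both equations of (23) yields $x-x^*=O(e^{-\lambda_ct})$ and $\dot x-\dot x^*\in\mathcal E$.

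Finally, $\dot x-\dot x^*$ is bounded and Lipschitz. The argument used in (26) gives, for some $c_5$,

$$|\dot x(t)-\dot x^*(t)|^3\le c_5\int_t^{t+1}|\dot x-\dot x^*|^2dr=O(e^{-2\lambda_ct}).$$

Both assertions now follow from (17). ∎

## V. An Example

We check the assumptions analytically for a planar two-link arm carrying a tool. With $\mathbf e(\phi)=[\cos\phi,\sin\phi]^T$, let

$$f(q)=a_1\mathbf e(q_1)+a_2\mathbf e(q_1+q_2)+a_3\mathbf e(q_1+q_2+\pi/2).$$

Then $\det J(q,\theta)=\theta_1(\theta_2\sin q_2+\theta_3\cos q_2)$. We use the numerical data of [4], namely $a_k=[2,\ 3.3856,\ 0.8]^T$ and $x_d=[1.6754,\ 3.9950]^T+0.3\,\mathbf e(\pi t)$.

The workspace is an annulus, and $\Sigma$ consists of its boundary circles, with radii approximately $1.479$ and $5.479$. Since $4.03\le|x_d|\le4.64$, Assumption 2 holds. By Remark 2, Assumption 1 holds whenever $|\Delta x(0)|+2\delta\le0.8$.

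Start the four estimates at $0$ and at the three unit vectors, a choice that uses no information about the arm. Each of these four initial Jacobians is singular at every configuration, so none could initialize the controllers of [4]. Among the ten candidates, however, two have determinants $\frac14\sin q_2$ and $\frac14\cos q_2$, and these never vanish together. Lemma 2 guarantees that a nonsingular candidate remains available at every truly nonsingular configuration, however the estimates evolve.

## VI. Conclusion and Discussion

For revolute manipulators with linearly parameterized models, adaptive task-space tracking requires no rank assumption on the estimated Jacobian. The first controller achieves it without probing when a tube around the ideal response is nonsingular. The second achieves it from every initial state, after finitely many searches, when the desired trajectory stays in a compact set of reachable regular values. Both retain the separation of the kinematic and dynamic loops. With the memory term, both give the position error the exponential rate $\min\{\alpha,\lambda_c\}$.

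The results assume exact models and measurements, and no joint or torque limits. They do not cover prismatic joints, which the second controller of [4] allows under its rank hypothesis. Theorem 3 concerns each solution separately and does not assert uniform exponential stability. Robustness to measurement noise is not addressed.
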